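# A sharp threshold and a failure of selection in the large-discount limit of a generalized logit mean field game

Claude

*Autonomous unpublished manuscript*

**Abstract**

A jump-driven mean field game with a Tsallis cost of index $q$ formally reduces to a logit-type dynamic as the discount rate $\delta$ grows. This study determines how far the reduction is valid for $0<q<1$ on a finite horizon when the utility is not small relative to the noise. Utilities are assumed bounded, Hölder continuous in the action, and Lipschitz continuous in the population state. For $q\ge1/2$, all equilibria converge to a myopic dynamic at the optimal rate $1/\delta$. For every $q<1/2$, a smooth one-population game with a concave quadratic potential is constructed whose equilibrium is unique for every $\delta$, but whose action distribution has no weak limit as $\delta\to\infty$ at any sufficiently small positive time. A large discount therefore need not select a solution of the myopic dynamic, even under Lasry–Lions monotonicity. In a variant of the game, the myopic solution is unique but convergence to it is arbitrarily slow. The same index $1/2$ is the exact threshold for well-posedness of Yoshioka's generalized logit dynamic over this class of utilities.

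## 1. Introduction

### 1.1 Background

Players in an evolutionary game respond to their present utility, as in the logit dynamic [1] and pairwise comparison dynamics [2]. Players in a mean field game (MFG) respond to a forecast [3,4]. A large discount rate shortens the forecast and should turn the second model into the first.

Bertucci et al. [5] and Bardi and Cardaliaguet [6] established such limits for players moving in a Euclidean space. Convergence holds along subsequences, and for the whole family when the limit equation is uniquely solvable. Cirant and Continelli [7] quantified the convergence and proved uniqueness of the MFG for large discount. They asked whether an MFG can be uniquely solvable when its limit equation is not, and proposed to study which solution is then selected. For jump-driven games, the linkage has been studied heuristically and computationally in [8,9], and rigorously for a non-exchangeable model in [10].

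Yoshioka [11] introduced a generalized logit dynamic (GLD) and an MFG based on the Tsallis exponential with index $q$ and noise level $\eta$. The analysis there requires the smallness condition $2|1-q|L<\eta$, where $L$ bounds the utility ([11, Assumption 2]). The large-discount limit is derived heuristically. The computations, mostly at $q=0.8$, violate the smallness condition and still display errors of order $1/\delta$. That paper accordingly suggests that the condition is sometimes unnecessary for $0<q<1$ and calls for weaker assumptions.

### 1.2 Contribution and objective

Two objectives are pursued for $0<q<1$:

- ✓ To find exactly the indices for which the smallness condition can be removed, and
- ✓ To show how badly the large-discount limit can fail for the other indices.

For the first objective, the answer is $q\ge1/2$. In this range the GLD is well-posed, and the MFG converges at the optimal rate $1/\delta$ on each finite horizon (**Propositions 1 and 3**). The limit is the dynamic discretized in [11], which differs from the GLD formulated there (**Remark 1**).

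The main results concern the second objective. For each $q<1/2$, we construct smooth utilities
$$U(x,\mu)=u_0(x)-g(x)\int g\,\mathrm d\mu ,$$
which is the form of the fishing game in [11] with one type of angler. The MFG has exactly one solution for each $\delta$. On an initial time interval, the population stays asymptotically at rest along one sequence of discount rates and leaves its initial state along another (**Proposition 4**). This settles the jump-model counterpart of the question in [7]: uniqueness for the MFG can coexist with non-uniqueness in the limit, and no solution need be selected. Even when the limit equation has a unique solution, no general rate exists (**Proposition 5**). The oscillation of these utilities exceeds $\eta/(1-q)$ by an arbitrarily small amount, whereas the rate $1/\delta$ holds whenever the oscillation stays uniformly below that value.

Non-convergence through oscillation between scales is known in other problems. Examples include vanishing discount in stochastic games and Hamilton–Jacobi equations [12,13], zero-temperature Gibbs measures [14], and regularized transport equations [15]. We borrow the device of two competing structures whose relative size oscillates with the scale, as in [12,14]. The new ingredient is an instability that amplifies this competition although the potential is concave. To our knowledge, a failure of selection has not previously been shown for the large-discount limit of a monotone MFG.

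**Section 2** formulates the dynamics, and **Section 3** gives the convergence results. **Section 4** constructs the counterexamples. **Section 5** concludes. Proofs are collected in the **Appendix**.

## 2. Generalized logit dynamic

### 2.1 Preliminaries

Actions lie in $\Omega=[0,1]$. There are $I$ types with masses $m_i>0$ summing to one. Let $\mathcal P$ be the set of collections $\mu=(\mu_i)_{i\le I}$ of non-negative Borel measures with $\mu_i(\Omega)=m_i$. The norm $\|\mu\|$ is the sum of the total variation norms. We write $\langle f,\mu\rangle=\int f\,\mathrm d\mu$ and $\operatorname{osc}v=\max v-\min v$.

All operators act on each type separately, and the type index is usually omitted. The positive constants $c,C$ may change between lines. They may depend on the game and the horizon, but never on $\delta$.

### 2.2 Utility and deformed exponential

Throughout, $0<q<1$ and the following assumption holds. It is Assumption 1 of [11], imposed only on $\mathcal P$.

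***Assumption 1*** *There are $L>0$ and $\alpha\in(0,1]$ such that, for all $i$, $x,y\in\Omega$, and $\mu,\nu\in\mathcal P$,*
$$|U_i(x,\mu)|\le L,\qquad |U_i(x,\mu)-U_i(y,\nu)|\le L|x-y|^\alpha+L\|\mu-\nu\|. \tag{1}$$

We call $U$ a *smooth quadratic utility* if $I=1$ and
$$U(x,\mu)=u_0(x)-g(x)\langle g,\mu\rangle,\qquad u_0,g\in C^\infty(\Omega). \tag{2}$$
It satisfies (1), also on bounded sets of signed measures. It has the concave potential $\langle u_0,\mu\rangle-\frac12\langle g,\mu\rangle^2$ and is therefore monotone in the sense of Lasry and Lions [3].

Multiplying utilities and value functions by $(1-q)/\eta$, we assume without loss of generality that $\eta=1-q$. The smallness condition then reads $2L<1$. Set
$$p=\frac1{1-q},\qquad \theta=p-1=\frac q{1-q},$$
so that $\exp_q(z/\eta)=(1+z)_+^p$. Note that $\theta<1$ exactly when $q<1/2$.

For $v\in C(\Omega)$, let $n_v(s)=\|(1+v-s)_+\|_{L^p(\Omega)}$. The Hamiltonian and the optimal jump rate from $x$ to $y$ in [11, (29)–(32)] become
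$$H[v](x)=n_v(v(x))-1,\qquad k_v(x,y)=\frac{(1+v(y)-v(x))_+^\theta}{n_v(v(x))^\theta}. \tag{3}$$
The exit rate and the generator are
$$\lambda_v(x)=\int_\Omega k_v(x,y)\,\mathrm dy,\qquad Q_vf(x)=\int_\Omega k_v(x,y)\{f(y)-f(x)\}\,\mathrm dy. \tag{4}$$
The adjoint of $Q_v$ on measures is denoted by $Q_v^*$.

### 2.3 Formulation and well-posedness

The GLD of [11, (6)] is
$$\frac{\mathrm d}{\mathrm dt}\mu_{i,t}(\mathrm dy)=m_i\Big(\int_\Omega k_v(x,y)\,\mathrm dx\Big)\mathrm dy-\Theta[v]\,\mu_{i,t}(\mathrm dy),\qquad v=U_i(\cdot,\mu_t), \tag{5}$$
where $\Theta[v]=\iint k_v$. We also consider the myopic logit dynamic (MLD)
$$\frac{\mathrm d}{\mathrm dt}\mu_t=Q^*_{U(\cdot,\mu_t)}\mu_t. \tag{6}$$
Solutions are $\mathcal P$-valued paths that are continuously differentiable in total variation.

***Remark 1*** The two dynamics differ. For a fixed nonconstant utility $v$, an atom at $x$ decays at the rate $\Theta[v]$ under (5). Under (6) it decays at the rate $\lambda_v(x)$, which depends on $x$ by **Lemma 1**. The scheme [11, (47)] discretizes (6), and (6) is the equation reached in the large-discount limit.

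The following alternative is weaker than the smallness condition, which implies case (b).

***Assumption 2′*** *At least one of the following holds:*

*(a) $q\ge1/2$;*

*(b) $\sup_{i,\mu}\operatorname{osc}U_i(\cdot,\mu)<1$;*

*(c) every $U_i(\cdot,\mu)$ is concave in the action.*

***Proposition 1***

*(i) Under **Assumption 2′**, the GLD has a unique global solution from each initial condition in $\mathcal P$.*

*(ii) For each $q<1/2$, there are a smooth quadratic utility and a stationary state from which the GLD has uncountably many solutions.*

## 3. Connection to mean field description

### 3.1 Mean field game

Fix $T>0$ and $\mu_0\in\mathcal P$. The MFG of [11, (29), (32)], with the utility weighted by $\delta$, is
$$-\partial_t\Phi_t=H[\Phi_t]+\delta\{U(\cdot,\mu_t)-\Phi_t\},\qquad \Phi_T=0, \tag{7}$$
$$\frac{\mathrm d}{\mathrm dt}\mu_t=Q^*_{\Phi_t}\mu_t,\qquad \mu|_{t=0}=\mu_0. \tag{8}$$
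Here $\Phi\in C^1([0,T];C(\Omega)^I)$. A solution is denoted by $(\Phi^\delta,\mu^\delta)$.

***Proposition 2***

*For every $\delta>0$, the MFG has a solution. It is unique if $U$ is a smooth quadratic utility. Any sequence of solutions with $\delta\to\infty$ has a subsequence along which $\mu^\delta$ converges in total variation, uniformly on $[0,T]$, to a solution of the MLD.*

### 3.2 Large-discount limit

***Proposition 3***

*Under **Assumption 2′**, the MLD has a unique solution $\mu$ from $\mu_0$, and every solution of the MFG satisfies*
$$\max_{0\le t\le T}\|\mu^\delta_t-\mu_t\|\le C/\delta. \tag{9}$$
*The order is optimal. If $I=1$ and $U=v$ is independent of $\mu$ with $0<\operatorname{osc}v<1$, then $\liminf_{\delta\to\infty}\delta\|\mu^\delta_t-\mu_t\|>0$ for all small $t>0$.*

No monotonicity is needed here. Case (a) covers both applications of [11] at $q=0.8$, on a fixed horizon and with a common initial condition.

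## 4. Analysis below the threshold

### 4.1 Target problem

Fix $q<1/2$ and $h\in(0,1/10)$. Set
$$\gamma=\frac{1-\theta}4,\qquad \beta=1-2\gamma=\theta+2\gamma,\qquad a=\frac2\gamma. \tag{10}$$
Then $\theta/(1-\gamma)<\beta$, since this inequality is equivalent to $(1-\theta)(3-\theta)>0$.

For $0<|z|<1/e$, define two flat profiles
$$d_1(z)=\exp\big(-|z|^{-2}\big),\qquad d_2(z)=\exp\big(-|z|^{-2-\sin\ln\ln(1/|z|)}\big), \tag{11}$$
with $d_j(0)=0$. They are smooth and have positive derivative for $z>0$ (**Lemma 2**). Let $b_j$ be the inverse of $d_j$ on $z>0$.

Take interior points $y_1<y_2<x_1<x_2$ and levels $h_1=0$, $h_2=2h$. Choose a smooth $u:\Omega\to[-h,1+3h]$ such that
$$u(x)=1+h_j+d_j(x-x_j)\ \text{ near }x_j,\qquad u(y)=h_j-d_1(y-y_j)\ \text{ near }y_j, \tag{12}$$
and all other critical points have value $-h$ or $1+3h$. Thus the graph makes two humps above the level $-h$, climbs to $1+3h$, and makes two dips. The generator $Q_u$ has an invariant probability measure $\bar\mu$ with a continuous density (**Lemma 2**).

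For a small $r>0$, fixed in **Lemma 2**, set
$$A_j=[x_j-r,x_j+r],\qquad B_j=[y_j-r,y_j+r],\qquad R_j=A_j\times B_j.$$
Let $\chi:(0,1)\to[0,1]$ be smooth with $\sup_z|z^n\chi^{(n)}(z)|<\infty$ for every $n$. On $A_1$, define
$$\varepsilon(x)=\begin{cases}h\,d^\gamma\chi(d)\ \text{ with }d=d_1(x-x_1)&(x>x_1)\\ 0&(x\le x_1).\end{cases} \tag{13}$$
Each derivative of $\varepsilon$ is bounded by a constant times $d^\gamma$ times a power of $1/|x-x_1|$, so $\varepsilon$ is smooth. Choose a smooth $g$ with $|g|\le h$, supported within distance $2r$ of the four points, such that
$$g=h-\varepsilon\ \text{ on }A_1,\qquad g=h\ \text{ on }B_1,\qquad g=-h\ \text{ on }A_2\cup B_2. \tag{14}$$
The game and its initial condition are
$$U(x,\mu)=u(x)+g(x)\,\ell(\mu),\qquad \ell(\mu)=\langle g,\bar\mu-\mu\rangle,\qquad \mu_0=\bar\mu. \tag{15}$$
This is a smooth quadratic utility with $\operatorname{osc}U(\cdot,\mu)\le1+4h+4h^2\le1+5h$. The measure $\bar\mu$ is a stationary state of its MLD.

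***Remark 2*** The mechanism is as follows. At $\bar\mu$, the jumps from $A_j$ to $B_j$ are only just prohibited. A deficit $\ell>0$ in the aggregate $\langle g,\mu\rangle$ opens channel $R_1$ with a flux much larger than $\ell$, because $\theta<1$. Each such jump reduces the deficit, as concavity requires, but only by the tiny amount $\varepsilon(x)$. Players then leave $B_1$ faster than they would have left $A_1$, mostly for actions where $g=0$. The delayed effect thus enlarges the deficit. Channel $R_2$ has the opposite delayed effect. Foresight lowers both barriers by an amount of order $1/\delta$, and the widths $b_j(1/\delta)$ decide which channel prevails.

### 4.2 Results: failure of selection

Fix a smooth $f:\Omega\to[0,1]$ that equals $1$ on $B_1$ and $0$ on $A_1\cup A_2\cup B_2$.

***Proposition 4***

*Let $q<1/2$, and consider (15) with $\chi\equiv1$. There are sequences $\delta_n',\delta_n''\to\infty$ with the following property. For every $T>0$, there is $t_*\in(0,T)$ such that the unique solutions of the MFG satisfy*
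$$\lim_{n\to\infty}\max_{0\le t\le t_*}\big\|\mu_t^{\delta_n'}-\bar\mu\big\|=0, \tag{16}$$
$$\liminf_{n\to\infty}\big\langle f,\mu_t^{\delta_n''}-\bar\mu\big\rangle\ge\frac12\Big(\frac t4\Big)^a\qquad(0<t\le t_*). \tag{17}$$
*In particular, $\mu_t^\delta$ has no weak limit as $\delta\to\infty$ for any $t\in(0,t_*]$. The MLD has uncountably many solutions from $\bar\mu$.*

### 4.3 Results: arbitrarily slow convergence

***Proposition 5***

*Let $q<1/2$, and let $\rho(\delta)>0$ be any function tending to zero as $\delta\to\infty$. There are a choice of $\chi$ in (15) and a sequence $\delta_n\to\infty$ such that, for every $T>0$:*

*(i) the only solution of the MLD from $\bar\mu$ is constant, and $\max_{t\le T}\|\mu_t^\delta-\bar\mu\|\to0$;*

*(ii) for every sufficiently small $t>0$, one has $\langle f,\mu_t^{\delta_n}-\bar\mu\rangle\ge\rho(\delta_n)$ for all large $n$.*

Since $q<1/2$ and $h$ are arbitrary, neither the index $1/2$ in case (a) nor the constant $1$ in case (b) can be improved in **Proposition 3**.

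## 5. Conclusion

For $0<q<1$ and finite horizons, the linkage between the Tsallis MFG and its myopic dynamic holds for all utilities satisfying **Assumption 1** exactly when $q\ge1/2$. Below this index, smoothness, a concave potential, and uniqueness of equilibrium together do not ensure that the large-discount limit exists.

The examples use flat critical points whose levels are tuned to the noise, and their potentials are concave but not strictly concave. We do not determine whether selection can fail for analytic data or for strictly definite quadratic potentials. The selection question for the diffusion model of [7] is also not decided here.

## Appendix

Let $\mathcal K$ be the set of $v\in C(\Omega)$ with $\|v\|_\infty\le L$ and $|v(x)-v(y)|\le L|x-y|^\alpha$.

***Lemma 1***

*(i) One has $0\le\lambda_v\le1$, $\|H[v]-H[w]\|_\infty\le2\|v-w\|_\infty$, and $\min v\le H[v]+v\le\max v$. The map $v\mapsto H[v](x)$ is convex, with derivative $Q_v\zeta(x)$ in the direction $\zeta$.*

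*(ii) The function $n_v$ is non-increasing and $1$-Lipschitz. If $v(x)>v(y)$, then $H[v](x)<H[v](y)$ and $\lambda_v(x)<\lambda_v(y)$.*

*(iii) For $v,w\in\mathcal K$, one has $c\le n_v(v(x))\le C$ and*
$$\|k_v-k_w\|_\infty\le C\|v-w\|_\infty^{\min\{\theta,1\}}. \tag{18}$$
*If $\theta<1$, then also*
$$|k_v-k_w|(x,y)\le C\,|1+w(y)-w(x)|^{\theta-1}\|v-w\|_\infty \tag{19}$$
*wherever $1+w(y)-w(x)\ne0$.*

*(iv) Under **Assumption 2′**, for $v\in\mathcal K$ and $w=U_i(\cdot,\mu)$,*
$$\sup_x\int_\Omega|k_v-k_w|(x,y)\,\mathrm dy\le C\|v-w\|_\infty. \tag{20}$$

***Proof of Lemma 1***

(i) Since $\int k_v(x,y)^{1/q}\mathrm dy=1$, Jensen's inequality gives $\lambda_v\le1$. The other claims follow from monotonicity, convexity, and differentiation of $\zeta\mapsto\|\zeta_+\|_{L^p}$.

(ii) The first claim is immediate. On $[\min v,\max v]$, the function $n_v$ is positive and strictly decreasing. It is also strictly convex there if $v$ is nonconstant. Indeed, equality in Minkowski's inequality would make $(1+v-s)_+$ and $(1+v-s')_+$ proportional. Both are positive on $\{v>\max v-1\}$, where $v$ is nonconstant, so this forces $s=s'$. It remains to note that $\lambda_v(x)=-n_v'(v(x))$.

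(iii) We have $1+v(y)-v(x)\ge1/2$ whenever $|x-y|\le(2L)^{-1/\alpha}$. Hence the denominator in (3) is bounded below, and it is bounded above and Lipschitz in $v$. This gives (18). For $\theta<1$, use
$$|z_+^\theta-b_+^\theta|\le|b|^{\theta-1}|z-b|\qquad(b\ne0),$$
which reduces by scaling to the elementary cases $b=\pm1$. The contribution of the denominator is absorbed because $|1+w(y)-w(x)|\le1+2L$.

(iv) Case (a) follows from (18), so let $\theta<1$. Case (b) follows from (19). In case (c), the set $\{y:w(y)<w(x)-1/2\}$ consists of at most two intervals. By concavity, $w$ is monotone on each of them with $|w'|\ge1/2$ almost everywhere. Outside this set, $1+w(y)-w(x)\ge1/2$. A change of variables now bounds $\int|1+w(y)-w(x)|^{\theta-1}\mathrm dy$ uniformly, since $\theta>0$. □

***Lemma 2***

*The objects of **Section 4.1** have the following properties.*

*(i) Each $d_j$ is smooth with $d_j'(z)>0$ for $z>0$. For fixed $c>0$, one has $b_j(c\sigma)/b_j(\sigma)\to1$ as $\sigma\to0$. The ratio $b_2(1/\delta)/b_1(1/\delta)$ tends to $\infty$ along a sequence $\delta_n'\to\infty$ and to $0$ along a sequence $\delta_n''\to\infty$.*

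*(ii) The generator $Q_u$ has an invariant probability measure $\bar\mu$ with a continuous density that is positive on $\{u\ge1/2\}$.*

*(iii) For small $r$ and every admissible $\chi$, one has $k_u=0$ on $R_1\cup R_2$, and*
$$\iint_{\Omega^2\setminus(R_1\cup R_2)}|1+u(y)-u(x)|^{\theta-1}\,\mathrm dx\,\mathrm dy<\infty. \tag{21}$$
*Moreover, for $(x,y)\in R_j$,*
$$H[u](y)-H[u](x)\ge c,\qquad(-1)^{j+1}\{Q_ug(x)-Q_ug(y)\}\ge c. \tag{22}$$

***Proof of Lemma 2***

(i) Each derivative of $d_j$ is bounded by $C|z|^{-N}e^{-1/|z|}$ for some $N$, which gives smoothness at zero. With $\Lambda=\ln(1/z)$, the quantity $\ln\ln(1/d_j(z))$ equals $2\Lambda$ for $j=1$ and $\Lambda(2+\sin\ln\Lambda)$ for $j=2$. Both expressions have derivative at least $2-\sqrt2$ in $\Lambda$. This proves $d_j'>0$. It also proves the claim on $b_j(c\sigma)$, since $\ln\ln(1/(c\sigma))-\ln\ln(1/\sigma)\to0$.

We have $b_1(\sigma)=(\ln(1/\sigma))^{-1/2}$. If $\sigma=d_2(z)$ and $\sin\ln\ln(1/z)=\pm1$, then $b_2(\sigma)/b_1(\sigma)=z^{\mp1/2}$. This provides the two sequences.

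(ii) We have $k_u(x,y)\ge c$ for all $x$ whenever $u(y)\ge1/2$. The Markov kernel $\mathrm{Id}+Q_u$ therefore satisfies Doeblin's condition and has an invariant probability measure. The claims on its density follow from
$$\lambda_u(y)\,\bar\mu(\mathrm dy)=\Big(\int k_u(x,y)\,\bar\mu(\mathrm dx)\Big)\mathrm dy,\qquad c\le\lambda_u\le1.$$

(iii) Take $r$ so small that the four $2r$-neighborhoods are disjoint, lie in $(0,1)$, and satisfy (12). Then $u(x)-u(y)\ge1$ on $R_j$, so $k_u=0$ there.

The critical values of $u$ belong to $\{-h,0,2h,1,1+2h,1+3h\}$. Hence $1+u(y)-u(x)$ and its gradient vanish together only at $(x_1,y_1)$ and $(x_2,y_2)$. These points are interior to $R_1$ and $R_2$. Near every other zero the function can be used as a coordinate, and (21) follows by compactness.

By **Lemma 1(ii)**, both $H[u](y)-H[u](x)$ and $\lambda_u(y)-\lambda_u(x)$ have positive lower bounds on $R_j$, which persist as $r$ decreases. Since $|\int k_u(x,z)g(z)\,\mathrm dz|\le Chr$ and $\varepsilon\ge0$, (14) gives
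$$(-1)^{j+1}\{Q_ug(x)-Q_ug(y)\}\ge h\{\lambda_u(y)-\lambda_u(x)-Cr\}.$$
This proves (22) for small $r$. □

***Proof of Proposition 1***

(i) Freeze a continuous $\mathcal P$-valued path inside $U$ in (5). The resulting linear equation preserves non-negativity and each mass $m_i$. By (1) and (20), its solutions for two frozen paths $\mu,\nu$ differ at time $t$ by at most $C\int_0^t\|\mu_s-\nu_s\|\,\mathrm ds$. Picard iteration gives existence and uniqueness on every bounded time interval.

(ii) Take $u$ from **Section 4.1**. Let $\pi$ be the probability measure with density $\Theta[u]^{-1}\int k_u(x,\cdot)\,\mathrm dx$. This density is positive on an interval disjoint from the $A_j$ and $B_j$. There is therefore a smooth $\hat g$ with $\langle\hat g,\pi\rangle=0$ that equals $-2$ on $A_1$, $-1$ on $B_1$, and $0$ on $A_2\cup B_2$.

Set $U=u+z\hat g$ with $z=-\langle\hat g,\mu\rangle$. Then $\pi$ is stationary, and (5) gives the scalar equation
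$$z'=F(z):=-\iint\hat g(y)\,k_{u+z\hat g}(x,y)\,\mathrm dx\,\mathrm dy-\Theta[u+z\hat g]\,z. \tag{23}$$
The function $F$ is continuous, grows at most linearly, and vanishes at zero.

The rate $k_{u+z\hat g}$ vanishes on $R_2$. On $R_1$, its numerator is $(z-d_1(x-x_1)-d_1(y-y_1))_+^\theta$. Using (19) and (21) elsewhere, we obtain
$$F(z)\ge c\,z^\theta b_1(z/3)^2-Cz\ge z^\beta$$
for small $z>0$. Thus $1/F$ is integrable at $0+$, and (23) has a global solution leaving zero at any prescribed time.

Given such a solution $z(t)$, solve the linear equation (5) with $v=u+z(t)\hat g$ and $\mu_0=\pi$. The functions $-\langle\hat g,\mu_t\rangle$ and $z(t)$ solve the same linear scalar initial value problem, so they coincide. Hence $\mu$ solves the GLD. □

***Proof of Proposition 2***

Let $v_t,w_t$ be continuous paths in $\mathcal K^I$, and let $\mu^v,\mu^w$ solve (8) with these paths in place of $\Phi$. Both solutions are $2$-Lipschitz in time. Markov propagators do not increase total variation, so Duhamel's formula gives
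$$\|\mu^v_t-\mu^w_t\|\le2\int_0^t\iint|k_{v_s}-k_{w_s}|(x,y)\,\mathrm dy\,\mu^w_s(\mathrm dx)\,\mathrm ds. \tag{24}$$

*Estimates for the value function.* Given a $2$-Lipschitz path $\mu$ in $\mathcal P$, equation (7) has a unique solution because $H$ is globally Lipschitz. Write $U_s=U(\cdot,\mu_s)$. We have
$$\Phi_t=\int_t^Te^{-(1+\delta)(s-t)}\{H[\Phi_s]+\Phi_s+\delta U_s\}\,\mathrm ds.$$
By **Lemma 1(i)**, $M=\max_t\|\Phi_t\|_\infty$ satisfies $M\le(M+\delta L)/(1+\delta)$. Hence $M\le L$.

By **Lemma 1(ii)**, the difference $D=\Phi_t(x)-\Phi_t(y)$ solves
$$-D'=-(\delta+\vartheta(t))D+\delta\{U_t(x)-U_t(y)\}$$
with $0\le\vartheta(t)\le1$. Hence $|D|\le L|x-y|^\alpha$, and $\Phi_t\in\mathcal K^I$. Finally,
$$\Phi_t-U_t=\int_t^Te^{-\delta(s-t)}\{H[\Phi_s]+\delta(U_s-U_t)\}\,\mathrm ds-e^{-\delta(T-t)}U_t. \tag{25}$$
Since $\|U_s-U_t\|_\infty\le2L|s-t|$, it follows that
$$\|\Phi_t-U_t\|_\infty\le4L/\delta+Le^{-\delta(T-t)}. \tag{26}$$

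*Existence.* The paths in $\mathcal K^I$ with Lipschitz constant at most $2L(1+\delta)$ in time form a compact convex set. Solving (8) and then (7) maps this set into itself. The map is continuous by (18), (24), and Gronwall's lemma, so Schauder's theorem applies.

*Uniqueness.* We use the argument of Lasry and Lions [3]. Let $(\Phi^1,\mu^1)$ and $(\Phi^2,\mu^2)$ be solutions for (2), and set $W=\Phi^1-\Phi^2$ and $\nu=\mu^1-\mu^2$. Then
$$\begin{aligned}e^{\delta t}\frac{\mathrm d}{\mathrm dt}\big(e^{-\delta t}\langle W,\nu\rangle\big)={}&\delta\langle g,\nu\rangle^2+\big\langle H[\Phi^2]-H[\Phi^1]+Q_{\Phi^1}W,\mu^1\big\rangle\\&+\big\langle H[\Phi^1]-H[\Phi^2]-Q_{\Phi^2}W,\mu^2\big\rangle.\end{aligned}$$
The last two terms are non-negative by convexity. Since $\langle W,\nu\rangle$ vanishes at $0$ and $T$, we get $\langle g,\nu\rangle\equiv0$. The two utilities then agree, and so do the solutions of (7) and (8).

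*Compactness.* The functions $U(x,\mu_t^\delta)$ are bounded and equicontinuous in $(t,x)$, so a subsequence converges uniformly to some $v$. By (18), (24), and (26), $\mu^\delta\to\mu^v$ uniformly in total variation. Thus $v_t=U(\cdot,\mu_t^v)$, and $\mu^v$ solves (6). □

***Proof of Proposition 3***

Let $\mu$ solve the MLD; a solution exists by **Proposition 2**. By (20), (24), and (26),
$$\|\mu_t^\delta-\mu_t\|\le C\int_0^t\|\Phi_s^\delta-U(\cdot,\mu_s)\|_\infty\,\mathrm ds\le\frac C\delta+C\int_0^t\|\mu_s^\delta-\mu_s\|\,\mathrm ds.$$
Gronwall's lemma gives (9). As $\mu$ was an arbitrary solution, it is unique.

For optimality, let $U=v$ and $\zeta=H[v]$, which is nonconstant by **Lemma 1(ii)**. By (25) and (26), $\delta(\Phi_t^\delta-v)\to\zeta$ uniformly for $t\le T/2$. Since $\operatorname{osc}v<1$, the maps in (3) are smooth near $v$. Duhamel's formula therefore yields
$$\begin{aligned}\lim_{\delta\to\infty}\delta\langle\zeta,\mu_t^\delta-\mu_t\rangle&=\int_0^t\big\langle D^2H[v](\zeta,e^{(t-s)Q_v}\zeta),\mu_s\big\rangle\,\mathrm ds\\&=t\,\big\langle D^2H[v](\zeta,\zeta),\mu_0\big\rangle+O(t^2).\end{aligned}$$
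Direct differentiation gives
$$D^2H[v](\zeta,\zeta)(x)=\theta\,n_v(v(x))\operatorname{Var}\Big(\frac{\zeta(y)-\zeta(x)}{1+v(y)-v(x)}\Big),$$
where $y$ has the positive probability density $k_v(x,\cdot)^{1/q}$. The continuous function inside the variance vanishes at $y=x$ but not identically. The variance is thus positive for every $x$. □

***Proof of Proposition 4***

Three lemmas are first proved for the game (15) with an arbitrary admissible $\chi$. Put $\sigma=1/\delta$, omit the superscript $\delta$, and write $\ell(t)=\ell(\mu_t)$ and $\nu_t=\mu_t-\bar\mu$.

The lemmas hold for small $\sigma$ and $0\le t\le t_*$. The time $t_*\le\min\{1,T/2\}$ is decreased finitely many times, independently of $\delta$. Decreasing it does not affect constants already obtained.

The rates $k_{\Phi_t}$ are bounded and $\lambda_{\Phi_t}\le1$. By (8) and **Lemma 2(ii)**, $\mu_t$ therefore has a density that is at most $C$ on $\Omega$ and at least $c$ on $A_1\cup A_2$. Define the fluxes and their integrals by
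$$J_j(t)=\iint_{R_j}k_{\Phi_t}\,\mathrm dy\,\mu_t(\mathrm dx),\qquad X_j(t)=\int_0^tJ_j\,\mathrm ds,\qquad Y_j(t)=\int_0^tX_j\,\mathrm ds,$$
and set
$$Z(t)=\int_0^t\iint_{R_1}\varepsilon(x)\,k_{\Phi_s}\,\mathrm dy\,\mu_s(\mathrm dx)\,\mathrm ds,\qquad \psi_j=\sigma^\theta b_1(\sigma)b_j(\sigma).$$

***Lemma 3***

*(i) $J_1\ge c\psi_1$ and $c\psi_2\le J_2\le C\psi_2$.*

*(ii) If $\ell(t)\le\sigma^{1-\gamma}$, then $J_1(t)\le C\psi_1$.*

*(iii) $Z'\le C(\ell_++\sigma)^\gamma J_1$.*

*(iv) There is $z_0>0$ with the following property. Let $0<z\le\min\{\ell(t),z_0\}$ and $\omega=(hz/2)^{1/(1-\gamma)}$. If $\chi=1$ on $[\omega/2,\omega]$, then $J_1(t)\ge cz^\beta$.*

***Proof of Lemma 3***

We first estimate the foresight term $e_t=\Phi_t-u-g\ell(t)$. By (26) and $\|\nu_s\|\le2s$, we have $\|\Phi_s-u\|_\infty\le C(s+\sigma)$ for $s\le T/2$. The same bound is trivial for $T/2\le s\le T$. Moreover, $\ell'(s)=-\langle Q_{\Phi_s}g,\mu_s\rangle$ and $\langle Q_ug,\bar\mu\rangle=0$. Hence (18) gives $|\ell'(s)|\le C(s+\sigma)^\theta$.

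Integrating by parts in (25),
$$e_t=\int_t^Te^{-\delta(s-t)}\{H[\Phi_s]+g\ell'(s)\}\,\mathrm ds-e^{-\delta(T-t)}U_T.$$
Consequently, $\|\delta e_t-H[u]\|_\infty\le C(t+\sigma)^\theta$ for $t\le T/2$. By (22), for small $t_*$ and $\sigma$,
$$c\sigma\le e_t(y)-e_t(x)\le C\sigma\qquad\text{on }R_1\cup R_2. \tag{27}$$

Set $\varepsilon=0$ on $A_2$. On $R_j$, the rate $k_{\Phi_t}$ lies between two positive constant multiples of $G_+^\theta$, where
$$G=\underbrace{e_t(y)-e_t(x)}_{\text{Foresight}}+\underbrace{\ell(t)\varepsilon(x)}_{\text{Interaction}}-\underbrace{\{d_j(x-x_j)+d_1(y-y_j)\}}_{\text{Barrier}}. \tag{28}$$

(i) On $R_2$, and on the half $x\le x_1$ of $R_1$, the interaction term vanishes. There $G\le C\sigma$, and $G>0$ requires both barrier terms to be at most $C\sigma$. Conversely, $G\ge c\sigma/3$ if both are at most $c\sigma/3$, with $c$ from (27). **Lemma 2(i)** gives the claim.

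(ii) Write $d=d_1(x-x_1)$. Young's inequality gives $\ell\varepsilon\le\sigma^{1-\gamma}d^\gamma\le\sigma+\gamma d$. Thus $G\le C\sigma-(1-\gamma)d-d_1(y-y_1)$, and the argument of (i) applies.

(iii) If $G>0$ on $R_1$, then $d\le\ell_++C\sigma$. Hence $\varepsilon\le d^\gamma\le C(\ell_++\sigma)^\gamma$.

(iv) Consider $x>x_1$ with $\omega/2\le d\le\omega$, and $y$ with $d_1(y-y_1)\le\omega/4$. These pairs lie in $R_1$ if $z_0$ is small. For them, $\ell\varepsilon\ge2\omega^{1-\gamma}d^\gamma\ge2d$, so $G\ge\omega/4$. They fill an area
$$2\{b_1(\omega)-b_1(\omega/2)\}\,b_1(\omega/4)\ge c\,(\ln(1/\omega))^{-2}.$$
Therefore $J_1\ge c\,\omega^\theta(\ln(1/\omega))^{-2}\ge cz^\beta$, because $\theta/(1-\gamma)<\beta$. □

***Lemma 4***

*One has*
$$cY_1-CY_2-2Z-C\sigma\le\ell\le CY_1-cY_2+C\sigma, \tag{29}$$
$$\tfrac12X_1-C\sigma^\theta\le\langle f,\nu_t\rangle\le\|\nu_t\|\le C(X_1+\sigma^\theta). \tag{30}$$

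***Proof of Lemma 4***

For $\zeta\in C(\Omega)$, let $\zeta_\tau=e^{\tau Q_u}\zeta$. Since $Q_u^*\bar\mu=0$,
$$\langle\zeta,\nu_t\rangle=\int_0^t\iint\{\zeta_{t-s}(y)-\zeta_{t-s}(x)\}(k_{\Phi_s}-k_u)(x,y)\,\mathrm dy\,\mu_s(\mathrm dx)\,\mathrm ds. \tag{31}$$
By (19), (21), (26), and the density bound, the part outside $R_1\cup R_2$ has absolute value at most $C\|\zeta\|_\infty E(t)$, where
$$E(t)=\int_0^t(|\ell(s)|+\sigma)\,\mathrm ds.$$
On $R_1\cup R_2$, we have $k_u=0$.

Take $\zeta=g$ and expand $g_\tau=g+\tau Q_ug+O(\tau^2)$. By (14) and (22), for $\tau\le t_*$,
$$c\tau\le g_\tau(x)-g_\tau(y)+\varepsilon(x)\le C\tau\ \text{ on }R_1,\qquad -C\tau\le g_\tau(x)-g_\tau(y)\le-c\tau\ \text{ on }R_2.$$
Since $\ell=-\langle g,\nu\rangle$ and $Y_j(t)=\int_0^t(t-s)J_j(s)\,\mathrm ds$, it follows that
$$cY_1-CY_2-Z-CE\le\ell\le CY_1-cY_2-Z+CE. \tag{32}$$
The function $S=Y_1+Y_2+Z+\sigma$ is non-decreasing. Gronwall's lemma applied to (32) gives $|\ell|\le CS$, and hence $E\le CtS$. Substituting this into (32) and decreasing $t_*$ proves (29).

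Next, $Y_j\le tX_j$, $Z\le X_1$, and $X_2\le C\sigma^\theta$. Thus $E\le Ct(X_1+\sigma^\theta)$. The upper bound in (30) follows from (31) with arbitrary $\|\zeta\|_\infty\le1$.

For $\zeta=f$, the difference $f_\tau(y)-f_\tau(x)$ is $1+O(\tau)$ on $R_1$ and $O(\tau)$ on $R_2$. Hence
$$\langle f,\nu_t\rangle\ge X_1-C(Y_1+Y_2+E)\ge(1-Ct)X_1-C\sigma^\theta,$$
which gives the lower bound for small $t_*$. □

***Lemma 5***

*For all large $n$, the following holds with $\delta=\delta_n''$ and $t_\sigma=\sigma^{\beta/a}$. If $t_\sigma\le\tau\le t_*$ and $\chi=1$ on $[\sigma,\tau^a]$, then*
$$X_1(t)\ge(\tau/4)^a\qquad(\tau\le t\le t_*). \tag{33}$$

***Proof of Lemma 5***

Write $X=X_1$ and $Y=Y_1$. Along $\delta_n''$ we have $\psi_2/\psi_1\to0$. By **Lemma 3(i)**, the term $CY_2$ in the lower bound of (29) can be absorbed into $cY$. The upper bound of (29) and **Lemma 3(iii)** give $Z\le C(Y+\sigma)^\gamma X$. Therefore
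$$\ell\ge cY-C(Y+\sigma)^\gamma X-C\sigma. \tag{34}$$

We show by induction that $Y(t)\ge t^a$ for all $t=4^mt_\sigma\le\tau$, $m=0,1,\dots$. For $m=0$, **Lemma 3(i)** gives
$$Y(t_\sigma)\ge c\,\psi_1t_\sigma^2=\frac{c\,\sigma^{\theta+\beta\gamma}}{\ln(1/\sigma)}\ge\sigma^\beta=t_\sigma^a$$
for small $\sigma$, because $\theta+\beta\gamma<\theta+2\gamma=\beta$.

Now let $t\ge t_\sigma$, $4t\le\tau$, and $Y(t)\ge t^a$. Suppose, for a contradiction, that $Y(4t)<(4t)^a$. Since $X=Y'$ is non-decreasing, every $s\in[t,2t]$ satisfies
$$t^a\le Y(s)\le(4t)^a,\qquad X(s)\le\frac{Y(4t)}{2t}\le Ct^{a-1}.$$
Also $\sigma=\sigma^{2\gamma}\sigma^\beta\le\sigma^{2\gamma}t^a$. Using $a\gamma=2$ in (34), we obtain
$$\ell(s)\ge(c-Ct-C\sigma^{2\gamma})\,t^a\ge c_1t^a$$
for a fixed $c_1\in(0,1]$, provided $t_*$ and $\sigma$ are small.

Apply **Lemma 3(iv)** with $z=c_1t^a$, taking $t_*^a\le z_0$. The corresponding $\omega$ is at most $\tau^a$. Furthermore, $\omega/2\ge c\,\sigma^{\beta/(1-\gamma)}\ge\sigma$ for small $\sigma$, because $\beta<1-\gamma$. Hence $\chi=1$ on $[\omega/2,\omega]$, and
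$$J_1(s)\ge c\,t^{a\beta}=c\,t^{a-4}\qquad(t\le s\le2t).$$
It follows that
$$Y(4t)\ge\int_t^{2t}(4t-s)J_1(s)\,\mathrm ds\ge c\,t^{a-2}>(4t)^a$$
if $t_*$ is small. This contradiction completes the induction.

Some point $4^mt_\sigma$ lies in $[\tau/4,\tau]$, so $Y(\tau)\ge(\tau/4)^a$. Finally, $X(t)\ge X(\tau)\ge Y(\tau)/\tau\ge Y(\tau)$ for $t\ge\tau$. □

We now prove the proposition. Along $\delta_n'$ we have $\psi_2/\psi_1\to\infty$. Let $[0,t_1]$ be the largest initial subinterval of $[0,t_*]$ on which $\ell\le\sigma^{1-\gamma}$. On it, **Lemma 3(i), (ii)** and (29) give
$$\ell(t)\le(C\psi_1-c\psi_2)t^2+C\sigma\le C\sigma<\sigma^{1-\gamma}$$
for large $n$. By continuity, $t_1=t_*$. Thus $X_1\le C\sigma^\theta$ on $[0,t_*]$, and (30) proves (16).

Along $\delta_n''$, fix $t\in(0,t_*]$. Since $\chi\equiv1$ and $t_\sigma\to0$, **Lemma 5** applies with $\tau=t$ for large $n$. Together with (30), it proves (17).

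By **Proposition 2**, a subsequence of $\mu^{\delta_n''}$ converges to a solution of the MLD. By (17), this solution differs from $\bar\mu$ at every $t\in(0,t_*]$. The MLD is autonomous and $\bar\mu$ is stationary, so the departure can be delayed by any amount of time. This gives uncountably many solutions. □

***Proof of Proposition 5***

Set $\kappa_1=1/4$. Given $\kappa_n$, choose $\delta_n$ from the sequence $(\delta_m'')$ so large that $\sigma_n=1/\delta_n$ satisfies
$$\sigma_n^\theta\le\kappa_n^2,\qquad\rho(\delta_n)\le\kappa_n^2, \tag{35}$$
and put $\kappa_{n+1}=\sigma_n^{2/(\gamma\theta)}$. The intervals $[\sigma_n/2,2\kappa_n]$ are pairwise disjoint. Let $\chi$ equal $1$ on each $[\sigma_n,\kappa_n]$ and vanish outside $\bigcup_n[\sigma_n/2,2\kappa_n]$. Using dilations of fixed smooth cutoffs for the transitions makes $\chi$ admissible.

(i) Let $\mu$ solve the MLD from $\bar\mu$. Its density is bounded on $[0,T]$. Formulas (28) and (31) hold on this whole interval, with $u+g\ell(t)$ in place of $\Phi_t$ and with $e_t=0$. The rate on $R_2$ is then zero.

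Suppose that $|\ell|\le\sigma_n/2$, and consider $R_1$ with $d=d_1(x-x_1)$. If $d\ge\sigma_n/2$, then $\ell\varepsilon\le d$. If $2\kappa_{n+1}<d<\sigma_n/2$, then $\varepsilon=0$. In both cases the rate vanishes. If $d\le2\kappa_{n+1}$, the rate is at most $C\kappa_{n+1}^{\gamma\theta}=C\sigma_n^2$.

As long as $|\ell|\le\sigma_n/2$, formulas (19), (21), and (31) therefore give
$$\|\mu_t-\bar\mu\|\le C\sigma_n^2+C\int_0^t\|\mu_s-\bar\mu\|\,\mathrm ds,$$
with $C$ independent of $n$. By Gronwall's lemma, $|\ell(t)|\le\|\mu_t-\bar\mu\|\le C\sigma_n^2$. For large $n$ this is smaller than $\sigma_n/2$, so the estimate extends to all of $[0,T]$. Letting $n\to\infty$ shows that $\mu\equiv\bar\mu$. Convergence of the MFG follows from **Proposition 2**.

(ii) Fix $t\in(0,t_*]$ and take $\tau=\kappa_n^{1/a}$. For large $n$ we have $\tau\le t$. Also $t_{\sigma_n}\le\tau$, because $\sigma_n^\beta\le\sigma_n^\theta\le\kappa_n$. Since $\chi=1$ on $[\sigma_n,\tau^a]$, **Lemma 5**, (30), and (35) yield
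$$\big\langle f,\mu_t^{\delta_n}-\bar\mu\big\rangle\ge\tfrac12\,4^{-a}\kappa_n-C\kappa_n^2\ge\kappa_n^2\ge\rho(\delta_n)$$
for all large $n$. □

## References

[1] R. Lahkar, F. Riedel, The logit dynamic for games with continuous strategy sets, *Games Econ. Behav.* 91 (2015).

[2] M.-W. Cheung, Pairwise comparison dynamics for games with continuous strategy space, *J. Econ. Theory* 153 (2014).

[3] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[4] D.A. Gomes, J. Mohr, R.R. Souza, Continuous time finite state mean field games, *Appl. Math. Optim.* 68 (2013).

[5] C. Bertucci, J.-M. Lasry, P.-L. Lions, Some remarks on mean field games, *Comm. Partial Differential Equations* 44 (2019).

[6] M. Bardi, P. Cardaliaguet, Convergence of some mean field games systems to aggregation and flocking models, *Nonlinear Anal.* 204 (2021); arXiv:2004.04403.

[7] M. Cirant, E. Continelli, Uniqueness of solutions to MFG systems with large discount, arXiv:2510.09280.

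[8] H. Yoshioka, M. Tsujimura, Generalized pair-wise logit dynamic and its connection to a mean field game: theoretical and computational investigations focusing on resource management, arXiv:2403.01657.

[9] H. Yoshioka, Generalized replicator dynamics based on mean-field pairwise comparison dynamic, arXiv:2407.20751.

[10] H. Yoshioka, M. Tsujimura, T. Tanaka, Non-exchangeable evolutionary and mean field games and their applications, arXiv:2506.02644.

[11] H. Yoshioka, Computational analysis on a linkage between generalized logit dynamic and discounted mean field game, arXiv:2405.15180.

[12] G. Vigeral, A zero-sum stochastic game with compact action sets and no asymptotic value, *Dyn. Games Appl.* 3 (2013).

[13] B. Ziliotto, Convergence of the solutions of the discounted Hamilton–Jacobi equation: a counterexample, *J. Math. Pures Appl.* 128 (2019).

[14] A.C.D. van Enter, W.M. Ruszel, Chaotic temperature dependence at zero temperature, *J. Stat. Phys.* 127 (2007).

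[15] G. Ciampa, G. Crippa, S. Spirito, Smooth approximation is not a selection principle for the transport equation with rough vector field, *Calc. Var. Partial Differential Equations* 59 (2020).
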